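# Acting Costs No Moments: Learning from a Treated Cohort in Prediction-Driven Allocation

Claude

*Autonomous unpublished manuscript*

*What the Untreated Reveal, and at What Rate*

**Abstract.** A planner who helps people with warning signs never sees what would have happened to them. We determine what this costs in the signal-and-attrition model studied by AlHamidi, Khanbayov, Serpedin and Kurban. In the canonical model it costs no identification: any deployment that leaves some warning history untreated still yields two moments per period. It can cost precision. Given $N$ records and a horizon much longer than $\log N$, we find the minimax exponent for evaluating threshold rules under every schedule of treating the warned. The exponent is half a harmonic measure, and it is not monotone in the date evaluated. After one allocation at a date $t$ in the first half of the horizon, date $s$ has exponent $1/2$ exactly when $s/t\notin(4/3,2)$. Inside this window the exponent is smaller but exceeds $0.466$. When people are treated at their $r$th warning and follow-up is unlimited, the minimax error for the whole welfare curve has exact order $(N\log^{2r+2}N)^{-1/3}$.

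## 1 Introduction

Early-warning programs usually learn from cohorts they have already helped. For example, suppose a housing agency gives rent assistance in March to every tenant who has missed a payment. It later asks how many evictions a stricter rule in June would have prevented. Many of the tenants that rule would have selected were helped in March, and nobody with the same history went without help.

AlHamidi et al. [1] characterize what a planner learns by watching an untreated cohort: each period identifies two more moments of the risk distribution. These moments are paid for by withholding help. Their analysis does not address whether that payment is necessary.

We show that it is unnecessary for identification, and we determine the statistical price of not paying it.

> **Key finding.** The untreated remainder of a cohort identifies the same moments as the whole cohort. Allocating once loses little precision, and the loss in the exponent is confined to a window of later dates. Allocating at every first warning turns a square-root rate into a cube-root rate.

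The paper makes three contributions.

1. **Identification under treatment.** We characterize the deployments that preserve the two-moment law.
2. **Exact exponents.** One formula gives the minimax exponent for every schedule of treating the warned and every signal parameter. It yields the window $(4t/3,2t)$ and a sharp observation threshold for the untreated design of [1].
3. **The value of one more warning.** For treatment at the $r$th warning, we find the minimax error up to constants. Each further warning tolerated multiplies the effective sample size by a factor of order $\log^2N$.

## 2 Related work

**Allocation timing and biased assignment.** Shirali et al. [2] introduced the model and optimize timing for a known distribution. AlHamidi et al. [1] prove identification results and a regret floor for untreated prefixes, and compare estimators by simulation. Neither paper gives minimax rates. Robbins and Zhang [3] showed that a latent-mixture model can replace a control group when all and only those at risk are treated. Eckles et al. [4] develop a related idea for regression discontinuity, where binomial noise gives only partial identification. Here later observations restore identification, and the target is a rule applied at another date. Other approaches to missing overlap assume a smooth outcome regression [5]. We leave the risk distribution unrestricted.

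**Functional estimation and extrapolation.** Minimax rates for linear functionals are governed by a modulus of continuity [6, 7]. Polyanskiy, Suresh and Wu [8] and Polyanskiy and Wu [7] evaluate such moduli by complex analysis for population recovery and unseen species. They find a single transition from parametric to slower rates. We follow their strategy. What is new is the region that attrition and treatment make observable, the matching bounds for every schedule, and the return to exponent $1/2$ at later dates. Brown and Grabovsky [9] obtain a power law for extrapolating completely monotone functions from an interval, which is the geometry of our problem without warnings. The Fourier cutoff behind Theorem 5 is standard in deconvolution [10]. The work there lies in finding coordinates in which the bounds are sharp and uniform over dates, budgets and horizons.

## 3 Problem Setup

We use the model of [1, 2]. Each of $N$ independent individuals has a fixed risk $p\sim\mathcal P$ on $[0,1]$. In each period an active individual warns with probability $1-(1-p)^\gamma$, may then be treated, and otherwise fails with probability $p$. All draws are independent given $p$. The parameter $\gamma>0$ is known, and $\gamma=1$ is the canonical model. Write $c=1+\gamma$ and $x=1-p$.

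**Targets.** In a future, untreated population, let $q_k^s$ be the mass active at date $s$ with $k$ warnings. Let $v_k^s$ be the welfare from treating that mass, with individual benefit $1-x^{T-s}$. The *threshold rule* that treats everyone with at least $k$ warnings has cost and welfare
$$Q_k^s=\sum_{j\ge k}q_j^s,\qquad V_k^s=\sum_{j\ge k}v_j^s .$$
The budgeted welfare $W^s(\mathcal P;\beta)$ interpolates linearly between the points $(Q^s_k,V^s_k)$, $0\le k\le s+1$, and is constant for $\beta\ge Q_0^s$.

**Data.** A record ends at failure, at treatment, or after the period-$\tau$ signal. We assume nothing about behavior after treatment.

A *sweep* at date $t$ treats every active individual who has warned by then. For a set $\mathcal S\subseteq\{1,\dots,\tau\}$ of sweep dates, let
$$w_n=n-\max\big(\{0\}\cup\{t\in\mathcal S:t<n\}\big)$$
be the time since the previous sweep. The design of [1] is $\mathcal S=\varnothing$. A budget-limited planner who treats only some of the warned at these dates can truncate the records of the others. Our upper bounds therefore apply to that planner too.

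## 4 Information and the Price of Acting

All proofs are in Appendix A. We write $D(a,R)$ for the closed complex disc with center $a$ and radius $R$.

### 4.1 What the untreated reveal.

**Lemma 1 (Acting costs no moments).** *Let $\gamma=1$, and let treatment be a known, possibly randomized, function of an individual's warning history. The record probabilities, as functions of $p$, span the polynomials of degree at most $2\tau-1$ if and only if some warning history has positive probability of remaining untreated through date $\tau-1$.*

The compatible populations, regret floors and certificates of [1] are therefore unchanged by such a deployment. For fixed $T\le\tau$, all these deployments give root-$N$ estimates. The constants depend on $T$, so we compare deployments as the horizon grows.

### 4.2 How fast they reveal it.

Let $N\to\infty$ with
$$T/\log N\to\infty,\quad T\le N,\quad \tau/T\to L\in(0,\infty),\quad s/T\to\sigma\in(0,1).$$
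Define the *observed region* and the *target region* by
$$K=\lim\frac1T\bigcup_{n\le\tau}D\big(cn,\sqrt{c\gamma\,n\,w_n}\big),\qquad E=D(c\sigma,\gamma\sigma)\cup D(1+\gamma\sigma,\gamma\sigma).$$
We assume the limit exists in Hausdorff distance, as it always does along a subsequence. Let $\omega(z)$ be the probability that planar Brownian motion started at $z$ hits $K$ before leaving $\mathbb H=\{\Re z>0\}$.

**Theorem 2 (Exact exponent).** *For every $\gamma>0$ and every such sequence of sweep schedules,*
$$\inf_{\hat V}\sup_{\mathcal P}\ \mathbb E\max_k|\hat V_k-V_k^s|=N^{-\alpha+o(1)},\qquad \alpha=\tfrac12\min_{z\in E}\omega(z).$$
*In particular, $\alpha=1/2$ if and only if $E\subseteq K$. One fitted distribution $\hat{\mathcal P}$, chosen without reference to $s$, attains this rate. It also satisfies*
$$\mathbb E\sup_\beta|W^s(\hat{\mathcal P};\beta)-W^s(\mathcal P;\beta)|\le N^{-\alpha+o(1)}.$$

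The records measure the bounded analytic function $z\mapsto\mathbb E[(1-p)^{Tz}]$ to nearly root-$N$ accuracy on $K$. Welfare depends on its values on $E$, and harmonic measure gives the cost of continuing it from one region to the other.

### 4.3 Consequences for allocation dates.

**Corollary 3 (The window after one allocation).** *Let $\gamma=1$ and $\tau=T$. Suppose there is one sweep, at a date $t$ with $t/T\to\theta\in(0,1/2]$. Then*
$$\alpha<\tfrac12\quad\Longleftrightarrow\quad \tfrac43\theta<\sigma<2\theta,$$
*and $\alpha>0.466$ for every $\sigma$. For every budget, a date $\hat d$ maximizing $W^s(\hat{\mathcal P};\beta)$ satisfies*
$$\sup_{\mathcal P}\mathbb E\big[\max_sW^s-W^{\hat d}\,\big]=O(N^{-0.466}).$$

Date $3t$ is thus easier to evaluate than date $1.5t$. By date $2t$, warnings that arrive after the sweep suffice on their own. Up to date $4t/3$, observations from before and after the sweep suffice together. In between, $E$ enters a notch that the sweep cuts into $K$.

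**Corollary 4 (Never acting and always acting).**

*(a) If $\gamma=1$ and nobody is treated, then $\alpha=1/2$ if and only if $1+2\sigma\le(2+\sqrt2)L$.*

*(b) If every date is a sweep and $L=1$, then*
$$\lim_{\sigma\to0}\alpha=\frac1\pi\arccos\frac{\gamma}{1+\gamma}.$$
*This equals $1/3$ at $\gamma=1$.*

The sufficient condition for exact identification in [1] is $T+s\le2\tau$, which requires $\tau>T/2$. By (a), early dates already have exponent $1/2$ at $\tau=0.3\,T$. By (b), more frequent warnings make a first-warning program less able to evaluate its alternatives.

### 4.4 What one more warning buys.

The next result has no $o(1)$ term. Its upper bound holds at every horizon, and its lower bound concerns budgeted welfare itself.

**Theorem 5 (Two logarithms per warning).** *Let $\gamma=1$ and fix $r\ge1$. Treat each individual at the $r$th warning, and follow everyone until treatment or failure. There are positive constants $c_r,C_r,N_r$ such that, for $N\ge N_r$ and $\varepsilon_N=(N\log^{2r+2}N)^{-1/3}$,*
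$$c_r\varepsilon_N\le\inf_{\hat W}\sup_{\mathcal P}\ \mathbb E\max_{s<T}\sup_\beta|\hat W^s(\beta)-W^s(\mathcal P;\beta)|\le C_r\varepsilon_N .$$
*The upper bound holds for all $T\ge2$, and the lower bound for all $T\ge\log^2N$.*

## 5 Conclusion

In the canonical model, new moments come from continued observation of the untreated, and the warned need not be among them. Over long horizons, a cohort that receives one allocation in the first half supports evaluation of every date at nearly the root-$N$ rate. Treatment triggered by a fixed number of warnings gives a cube-root rate.

These conclusions rely on constant risks and a known signal model. The lower bounds concern evaluation, with thresholds allowed to grow with $N$. The regret bound in Corollary 3 is for absolute regret, whereas [1] uses relative regret, and we do not claim it is optimal. The upper bound in Theorem 5 uses follow-up beyond $T$.

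## A Model details and proofs

### A.1 Welfare and observation

Put $h_k(a)=(1-x^\gamma)^kx^{a-\gamma k}$. Then
$$q_k^s=\binom sk\mathbb E\,h_k(cs-1),\qquad q_k^s-v_k^s=\binom sk\mathbb E\,h_k(T+\gamma s-1).\tag{1}$$
The ratios $v_k^s/q_k^s$ are nondecreasing in $k$ by monotone likelihood ratio. As in [1], knapsack duality gives
$$W^s(\mathcal P;\beta)=\min_{0\le\lambda\le1}\ \max_{0\le k\le s+1}\{\lambda\beta+V_k^s-\lambda Q_k^s\}.\tag{2}$$
Uniform error bounds for $Q_k^s$ and $V_k^s$ therefore transfer to all budgets.

After a warning, the probability of another before failure is $(x-x^c)/(1-x^c)$. This is at most $\gamma/c$, because $cx\le\gamma+x^c$. Hence
$$\Pr(\text{at least $k$ warnings before failure})\le(\gamma/c)^{k-1}.\tag{3}$$

When $\gamma=1$, a record is a sequence of coins with heads probability $p$. Odd positions are warning draws and even positions are failure draws.

**Proof of Lemma 1.** Records contain at most $2\tau-1$ coins, which bounds the degree. Take a history that can remain untreated through date $\tau-1$. Extend it by one signal and insert tails at the failure positions. For $0\le j\le2\tau-1$, the probability that a record begins with the first $j$ of these coins is a positive constant times $p^i(1-p)^{j-i}$ for some $i$. This has degree exactly $j$, so these probabilities form a basis. If no such history exists, no record reaches coin $2\tau-1$. ∎

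### A.2 Analytic tools

We use Le Cam's bound in the following form. If two single-record laws have $\chi^2$-divergence at most $1/(4N)$, their $N$-fold products are within total variation $1/2$. Every estimator of a real parameter then has expected error, under one of the two laws, of at least a quarter of the parameter gap.

For a half-plane $H$ and a compact $F\subset\overline H$, let $\omega_F(z)$ be the probability that Brownian motion from $z$ hits $F$ at a positive time before leaving $H$. We use three classical facts [11, 12].

- **(P1)** $\omega_F$ is lower semicontinuous on $H$. If $F$ is connected and not a point, $\omega_F$ is continuous on $H$ and equals $1$ on $F\cap H$. A single point is almost surely never hit.
- **(P2)** If $\phi$ is analytic on $H$, $|\phi|\le1$, and $|\phi|\le\delta$ on $F\subset H$, then $|\phi|\le\delta^{\omega_F}$ on $H$.
- **(P3)** If $F\subset H$, then $\omega_F$ is the Green potential of a finite measure on $F$.

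For a complex measure $\Delta$ of total variation at most $2$, write
$$\Phi(z)=\int x^z\,d\Delta,\qquad \Delta_k(a)=\int h_k(a)\,d\Delta .$$
In the setting of Theorem 2, put $m=\lceil3\log N/\log(c/\gamma)\rceil=o(T)$.

**Lemma 6 (Interpolation).**

*(i) If $\Phi$ is analytic and bounded by $M$ on $D(a,R+\gamma k)$, and $\gamma k\le R$, then $|\Delta_k(a)|\le2M\,k!\,(\gamma/R)^k$.*

*(ii) Fix $\epsilon>0$. Let $w,n$ be integers with $\epsilon T\le w\le n=O(T)$. Let $a=cn-1$, let $1\le\kappa\le\sqrt{a/(\gamma w)}$, and suppose $|z-a|\le\gamma w\kappa+o(T)$. Then, uniformly,*
$$|\Phi(z)|\le N^{o(1)}\sum_{k<m}\kappa^k\binom wk|\Delta_k(a)|+N^{-1}.$$

**Proof.** Expanding $h_k(a)=x^a(x^{-\gamma}-1)^k$ expresses $\Delta_k(a)$ as a divided difference:
$$\Delta_k(a)=\frac{(-\gamma)^kk!}{2\pi i}\oint\frac{\Phi(\zeta)\,d\zeta}{\prod_{j=0}^k(\zeta-a+\gamma j)}.$$
Integrating over $|\zeta-a|=R+\gamma k$ gives (i).

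Newton interpolation at $a,a-\gamma,\dots,a-(m-1)\gamma$ gives
$$\Phi(z)=\sum_{k<m}\binom{(a-z)/\gamma}{k}\Delta_k(a)+\mathrm{Rem}.$$
The $k$th coefficient has modulus at most
$$\binom wk\Big(\frac{w\kappa+o(T)}{w-m}\Big)^k=N^{o(1)}\binom wk\kappa^k .$$
We have $|\Phi|\le2$ on $\mathbb H$ and $|z-a|\le(\sqrt{\gamma/c}+o(1))a$. Hermite's remainder formula on the circles $|\zeta-a|\uparrow a$ therefore gives
$$|\mathrm{Rem}|\le\frac{2a}{a-|z-a|}\Big(\frac{|z-a|+\gamma m}{a-\gamma m}\Big)^m\le N^{-3/2+o(1)}.\qquad∎$$

### A.3 The exact exponent

**Proof of Theorem 2.** The set $K$ contains $I=[0,cL]$, is a union of discs centered on $I$, and meets the imaginary axis only at $0$. It is connected, so $\omega$ is continuous. From any point outside $K$, a vertical ray pointing away from the real axis misses $K$. Thus $\omega<1$ off $K$, and $\alpha=1/2$ exactly when $E\subseteq K$.

*Upper bound: the estimator.* The probability that a record reaches signal $n$ and then shows $k$ warnings is
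$$\pi_{n,k}(\mathcal P)=\binom{w_n}k\mathbb E\,h_k(cn-1).$$
Let $\kappa_n^2=(cn-1)/(\gamma w_n)\ge1$. Bernoulli's inequality gives
$$\sum_k\kappa_n^{2k}\binom{w_n}kh_k(cn-1)=x^{cn-1}\big(1+\kappa_n^2(x^{-\gamma}-1)\big)^{w_n}\le1 .$$
So $\pi_{n,k}\le\kappa_n^{-2k}$ under every population.

Put $\delta=\sqrt{\log N/N}$. By Bernstein's inequality, with probability at least $1-1/N$, all $O(N^2)$ empirical frequencies satisfy
$$|\hat\pi_{n,k}-\pi_{n,k}(\mathcal P)|\le C\big(\delta\sqrt{\pi_{n,k}(\mathcal P)}+\delta^2\big).$$
Let $\hat{\mathcal P}$ be a distribution satisfying these inequalities in place of $\mathcal P$, and choose it arbitrarily if none exists. The exceptional event contributes $O(1/N)$ to the risk. Off that event, $\Delta=\hat{\mathcal P}-\mathcal P$ satisfies
$$\binom{w_n}k|\Delta_k(cn-1)|\le\min\{\kappa_n^{-2k},\,2C(\delta\kappa_n^{-k}+\delta^2)\}\le4C\delta\kappa_n^{-k}.\tag{4}$$

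*Upper bound: the observed region.* Fix $\epsilon>0$ and let
$$K_\epsilon=[\epsilon,cL-\epsilon]\cup\{z\in K:\operatorname{dist}(z,I)\ge\epsilon\}.$$
We claim that $|\Phi(Tz)|\le N^{-1/2+o(1)}$ uniformly on $K_\epsilon$.

If $\operatorname{dist}(z,I)\ge\epsilon$, some $n\le\tau$ satisfies $|Tz-(cn-1)|\le\gamma w_n\kappa_n+o(T)$. The distance condition forces $w_n/T$ to be bounded below. Lemma 6(ii) and (4) give the claim.

If $z\in[\epsilon,cL-\epsilon]$, use the nodes $cn-1$, where $|\Phi|\le4C\delta$ by (4) with $k=0$. Interpolate at the $m$ nearest nodes on each side of $Tz$. Each Lagrange coefficient has modulus at most $(m!)^2/(m!(m-1)!)=m$. Cauchy's estimate bounds the remainder by $2(2cm/(\epsilon T))^{2m}\le N^{-1}$. This proves the claim.

By (P1), $\omega_{K_\epsilon}\uparrow\omega$ as $\epsilon\downarrow0$. Dini's theorem for lower semicontinuous functions makes the convergence locally uniform. Applying (P2) to $\Phi(Tz)/2$ gives
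$$|\Phi(Tz)|\le N^{-\omega(z)/2+o(1)}\quad\text{locally uniformly in }\mathbb H.\tag{5}$$

*Upper bound: the target.* Apply Lemma 6(i) with $R=\gamma s$ to both expressions in (1). For $k<m$, the two discs, scaled by $1/T$, lie within $o(1)$ of $E$. Since $\binom skk!\le s^k$, the errors in $q_k^s$ and $v_k^s$ are at most $N^{-\alpha+o(1)}$. By (3), the cohorts with $k\ge m$ have total mass at most $N^{-1}$ under both distributions. Summing over $k$ and using (2) proves the upper bounds.

*Lower bound: a function that is small on $K$.* Fix a small $\eta>0$, and let $z_0\in E$ minimize $\omega$. For $0<b\le1/2$, let $H_b=\{\Re z>-b\}$, and let $K^+$ be the closed $\frac34b$-neighborhood of $K$. We construct $b$, a number $\lambda>0$, and a rational function $B$ such that
$$|B|\le1\text{ on }H_b,\qquad |B|\le e^{-\lambda}\text{ on }K^+,\qquad |B(z_0)|\ge e^{-2\lambda(\alpha+\eta)}.\tag{6}$$
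If $\alpha=1/2$, take $B\equiv1/2$.

Otherwise $z_0\notin K$. As $b\downarrow0$, the probability of hitting $K^+$ from $z_0$ before leaving $H_b$ decreases to $\omega(z_0)$, because the path almost surely avoids $0$. Fix $b$ so that this probability is below $2\alpha+\eta$ and $z_0\notin K^+$. By (P3), the hitting probability from $z$ equals
$$G\mu(z)=\int\log\Big|\frac{z+\bar\zeta+2b}{z-\zeta}\Big|\,d\mu(\zeta)$$
for a finite measure $\mu$ on $K^+$, and $G\mu=1$ on $K^+$.

Approximate $\mu$ weakly by measures $\mu_J$ with $J$ equal atoms $\zeta_j\in K^+$. Then $G\mu_J(z_0)\to G\mu(z_0)$. Lower semicontinuity of the kernel and compactness give $\liminf_J\min_{K^+}G\mu_J\ge1$. For large $J$, the product $B=\prod_j(z-\zeta_j)/(z+\bar\zeta_j+2b)$ satisfies (6).

*Lower bound: the populations.* Let $d=T-s$. Set $z_1=z_0+d/T$ if $z_0$ lies in the first disc of $E$, and $z_1=z_0-d/T$ otherwise. For a small constant $c_0>0$, define
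$$\phi(z)=c_0\frac{z(z-z_1)}{(z+1)^4}\,B(z)^{\lceil\log N/(2\lambda)\rceil}.$$
By (6), $|\phi|\le Cc_0N^{-1/2}$ on $K^+$ and $|\phi(z_0)|\gtrsim N^{-\alpha-\eta}$. Also $|\phi(z)|\le Cc_0/(1+|z|^2)$ on $\overline{H_b}$. Laplace inversion along $\Re z=-b$ therefore gives, for $c_0$ small,
$$\phi(z)=\int_0^\infty e^{-zy}g(y)\,dy\quad(z\in H_b),\qquad |g(y)|\le be^{-by}.$$

Under $x=e^{-y/T}$, let $\mathcal P_0$ be the image of $be^{-by}dy$ and $\Delta$ the image of $g(y)\,dy$. Then $p\sim\mathrm{Beta}(1,bT)$ under $\mathcal P_0$, and $\Phi(z)=\phi(z/T)$. Since $\phi(0)=0$ and $|\Delta|\le\mathcal P_0$, both $\mathcal P_0+\Re\Delta$ and $\mathcal P_0+\Im\Delta$ are probability measures.

*Lower bound: indistinguishability.* Fix $n$ and write $a=cn-1$ and $w=w_n$. A record ending in period $n$ with $k$ warnings has kernel $(1-x)h_k(a)$ if it ends in failure, and $h_k(a)$ otherwise. There are at most $\binom wk$ records of each kind. The second kind occurs only for $n=\tau$, or for $n\in\mathcal S$ and $k\ge1$.

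A beta integral gives
$$\int h_k(a)\,d\mathcal P_0=\frac{bT\,k!\,\gamma^k}{\prod_{j=0}^k(a+bT-\gamma j)}\ge\frac{bT\,k!\,\gamma^k}{(a+bT)^{k+1}}.$$
Comparing this product at $a$ and $a+1$ gives
$$\int(1-x)h_k(a)\,d\mathcal P_0\ge\frac1{a+1+bT}\int h_k(a)\,d\mathcal P_0 .$$

Put $R=\sqrt{\gamma wa}+0.6\,bT$ and $\vartheta_n=\gamma w(a+bT)/R^2$. Since $\gamma w\le a$, we have $\sqrt{\gamma w(a+bT)}\le R-0.1\,bT$. So $\vartheta_n$ is bounded away from $1$, and also $\vartheta_n\le Cw_n/T$.

For $\gamma k\le0.1\,bT$, the scaled disc $T^{-1}D(a,R+\gamma k)$ lies within $0.7b+o(1)$ of $K$. On $D(a,R+\gamma k)$, the bound on $K^+$ and Cauchy's estimate therefore give
$$|\Phi(z)|\le Cc_0N^{-1/2},\qquad |\Phi(z)-\Phi(z+1)|\le Cc_0N^{-1/2}/T.$$
Apply Lemma 6(i) to $\Delta$ and $(1-x)\Delta$, and use $\binom wk\le w^k/k!$. The records indexed by $(n,k)$ contribute to either $\chi^2$-divergence at most $Cc_0^2\vartheta_n^k/(NT)$ for failures, and at most $Cc_0^2\vartheta_n^k/N$ otherwise. Since $\sum_{n\in\mathcal S\cup\{\tau\}}w_n=\tau$, these contributions total $O(c_0^2/N)$.

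Records with $\gamma k>0.1\,bT$ contribute at most their $\mathcal P_0$-probability, because $|\Delta|\le\mathcal P_0$. By (3), this is $o(1/N)$. For small $c_0$, both divergences are thus at most $1/(4N)$.

*Lower bound: separation.* Let $z$ be the left one of $z_0,z_1$. Apply Lemma 6(ii) to $(1-x^d)\Delta$ at $Tz$, with $n=w=s$ and $\kappa=1$. As $\phi(z_1)=0$,
$$|\phi(z_0)|=|\Phi(Tz)-\Phi(Tz+d)|\le N^{o(1)}\sum_{k<m}|v_k^s(\Delta)|+N^{-1}.$$
So one of the two alternatives changes some $v_k^s=V_k^s-V_{k+1}^s$ by at least $N^{-\alpha-\eta-o(1)}$. Apply Le Cam's bound and let $\eta\downarrow0$. ∎

### A.4 Particular schedules

**Proof of Corollary 3.** The second target disc is always observed, because
$$D(1+\sigma,\sigma)\subseteq D(2,1)\subseteq D\big(2,\sqrt{2(1-\theta)}\big)\subseteq K.$$
For the first disc, rescale by $1/\theta$ and put $u=\sigma/\theta$. The target becomes $D(2u,u)$, and
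$$K=\bigcup_{0\le y\le1}D(2y,\sqrt2\,y)\ \cup\bigcup_{1\le y\le1/\theta}D\big(2y,\sqrt{2y(y-1)}\big).$$
With $X=\Re z$, define
$$P=|z|^2-4uX+3u^2,\qquad P_1=|z|^2-4X+2,\qquad P_2=|z|^2-8X+12 .$$
The target is $\{P\le0\}$. The discs $\{P_1\le0\}=D(2,\sqrt2)$ and $\{P_2\le0\}=D(4,2)$ lie in $K$.

*If $u\le1$ or $u\ge2$,* the observed disc with $y=u$ contains the target.

*If $1\le u\le4/3$,* then
$$(2-u)P_1+(u-1)P_2=P-(3u-4)(u-2)\le P.$$
Every point of the target therefore has $P_1\le0$ or $P_2\le0$.

*If $4/3<u<2$,* the point $(5+i\sqrt7)/2$ has $P=(3u-4)(u-2)<0$. Moving it slightly upward gives a point $z$ of the target with $X=5/2$ and $|z|^2>8$. For this point,
$$|z-2y|^2-2y^2>2(y-1)(y-4)\ge0\quad(y\le1),$$
$$|z-2y|^2-2y(y-1)>2(y-2)^2\ge0\quad(y\ge1).$$
Hence $z\notin K$ and $\alpha<1/2$.

For the numerical bound, let $4/3<u<2$ and $z\in D(2u,u)\setminus K$. Every point of $D(2u,u)$ has $X\ge\frac{\sqrt3}2|z|$. Hence $z\in D(2y,\sqrt2y)$ for $y=|z|/(1+\sqrt3)$, which forces $|z|>1+\sqrt3$. Also
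$$0<P_2-P=(2-u)(6+3u-4X),$$
so $X<3$ and $|z|<\sqrt{12}$. The harmonic measure of $D(4,2)$ in $\mathbb H$ is explicit, and it gives
$$\omega(z)\ge\frac{\log\big|\frac{z+\sqrt{12}}{z-\sqrt{12}}\big|}{\log(2+\sqrt3)}\ge\frac{\log\frac{|z|^2+12+6|z|}{|z|^2+12-6|z|}}{2\log(2+\sqrt3)}\ge\frac{\log\frac{22+8\sqrt3}{10-4\sqrt3}}{2\log(2+\sqrt3)}>0.9329 .$$

For the regret bound, return to the original scale. The last step of the upper bound in Theorem 2 is uniform over $t<s<T$. Indeed, its discs lie within $o(1)$ of the compact set $\bigcup_{\theta\le\sigma\le1}D(2\sigma,\sigma)\subset\mathbb H$, on which $\omega>0.9329$. For $s\le t$, inequality (4) controls $q_k^s=\pi_{s,k}$ directly, and the second disc still lies within $o(1)$ of $D(2,1)$. So the expected welfare error, maximized over dates and budgets, is $O(N^{-0.466})$. The regret of $\hat d$ is at most twice that error. ∎

**Proof of Corollary 4.** (a) Here $K=\bigcup_{0\le y\le L}D(2y,\sqrt2y)$. Each target disc has radius at most half its center, so it lies in the disc $D(2y,\sqrt2y)$ with the same rightmost point. Containment thus reduces to comparing the rightmost points of $E$ and $K$, which are $1+2\sigma$ and $(2+\sqrt2)L$.

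(b) Here $K=[0,c]$. The second target disc shrinks to $1\in K$. By scaling, $\omega(\sigma z)$ is the probability of hitting $[0,c/\sigma]$ from $z$. It increases to $1-\frac2\pi|\arg z|$, uniformly on $D(c,\gamma)$ by Dini's theorem. The largest argument on that disc is $\arcsin(\gamma/c)$. ∎

### A.5 Treatment at the $r$th warning

Constants in this section depend only on $r$.

**Proof of Theorem 5, upper bound.** By (1) and (2), it suffices to estimate $\mathbb Ef(x)$ uniformly over
$$f(x)=x^nG(x),\qquad G(x)=\sum_{j\ge k}\binom sj(1-x)^jx^{s-j},\qquad n\ge s-1,\quad 0\le k\le s.$$
If $k=0$, then $\mathbb Ef$ is the probability that the first $n$ coins are tails. The Dvoretzky–Kiefer–Wolfowitz inequality gives expected error $O(N^{-1/2})$, simultaneously for all $n$.

Assume $k\ge1$. Substitute $x=\tanh^2v$, and define
$$\hat f(\xi)=\int_{\mathbb R}f(\tanh^2v)e^{i\xi v}dv,\qquad \varphi(\xi)=\mathbb E[\cos(\xi v);\,p>0].$$
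Since $f(1)=0$, Fourier inversion gives
$$\mathbb Ef=\frac1\pi\int_0^\infty\hat f(\xi)\varphi(\xi)\,d\xi .\tag{7}$$

*Step 1: uniformly in $n,s,k$,*
$$|\hat f(\xi)|\le C(1+\xi)^{-1}e^{-\pi\xi/6}\qquad(\xi\ge0).\tag{8}$$
On $[0,1]$ we have $0\le f\le s(1-x)x^{s-1}$, so $|\hat f|\le2s/(2s-1)\le2$. Now shift the contour to $\Im v=\pi/6$ and integrate by parts. It remains to bound $\int_\Gamma|f'||dx|$, where $\Gamma$ is the image of that line.

For $v=u+i\pi/6$ we have $|\sinh v|^2=\sinh^2u+\frac14$ and $|\cosh v|^2=\sinh^2u+\frac34$. So $\Gamma$ consists of two conjugate arcs of finite length, each parametrized by $\rho=|1-x|\in[0,4/3]$, with
$$|x|=1-\rho/2,\qquad \cos\arg(1-x)=\tfrac12+\tfrac38\rho .$$
Write $f'=nf/x+g$, where $g=x^nG'$. Let $b_{s,k}\le s$ be the $\mathrm{Beta}(k,s-k+1)$ density. Since $n\ge s-1$,
$$|f|\le2(1-\rho^2/4)^n,\qquad |g|\le(1-\rho^2/4)^n\,b_{s,k}\Big(\frac{\rho}{1+\rho/2}\Big).$$

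For $\rho\ge1$, these bounds give $|f'|\le C(n+1)(3/4)^n\le C$.

For $\rho\le1$, we have $|dx|\le C\,d\rho$, and $\int_0^1|g|\,d\rho\le C$ because $b_{s,k}$ is a density. Since $G(1)=0$, integration along the arc gives
$$f(x)=\int_1^x(x/x')^ng(x')\,dx',\qquad |x/x'|^n\le e^{-n(\rho-\rho')/2}.$$
By Fubini, $\int_0^1n|f|\,d\rho\le C\int_0^1|g|\,d\rho\le C$. This proves (8).

*Step 2: one record gives an unbiased estimator $Z_\xi$ of $\varphi(\xi)$ with*
$$\mathbb EZ_\xi^2\le C\Lambda(\xi)^2,\qquad \Lambda(\xi)=e^{\pi\xi/4}(1+\xi)^{1/2-r}.\tag{9}$$
Let $A_j$ be the event that the record ends with an $r$th head and contains $j$ tails. The earlier heads must occupy odd positions, so
$$\Pr(A_j\mid p)=\nu_jp^rx^j,\qquad \nu_j=\binom{\lfloor(j+r)/2\rfloor}{r-1}.$$
For $j\ge r$ we have $\nu_j\gtrsim(j+1)^{r-1}$, and we put $Y_j=\mathbf 1_{A_j}/\nu_j$. For $j<r$, expand $p^rx^j$ in powers $x^i$, and replace each power by the indicator that the first $i$ coins are tails. This gives a bounded $Y_j$. In both cases $\mathbb E[Y_j\mid p]=p^rx^j$.

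Expand $(1-x)^{-r}\cos(\xi v)=\sum_jS_jx^j$ for $|x|<1$, and put $Z_\xi=\sum_jS_jY_j$. Then $\mathbb EZ_\xi=\varphi(\xi)$.

To bound the coefficients, let $y=x^{1/4}e^{i\theta}$, $e=1-\sqrt x$ and $U=|1-y^2|$. The number $(1+y)(1-\bar y)=e+2i\Im y$ has modulus $U$. Consequently
$$U\ge\max(e,|\sin\theta|),\qquad 2|\Im\operatorname{artanh}y|=\frac\pi2-\arcsin\frac eU\le\frac\pi2-\frac eU .$$
Parseval's identity and $\exp(-t)\le C(1+t)^{-2r}$ now give
$$\begin{aligned}\sum_jS_j^2x^j&\le\frac{\exp(\pi\xi/2)}{2\pi}\int_0^{2\pi}U^{-2r}\exp(-\xi e/U)\,d\theta\\&\le C\exp(\pi\xi/2)\int_0^{2\pi}\frac{d\theta}{(|\sin\theta|+(1+\xi)e)^{2r}}\ \le\ C\Lambda^2(1-x)^{1-2r}.\end{aligned}$$
Taking $x=1/2$ handles the terms of $Z_\xi$ with $j<r$. The other terms have conditional second moment at most
$$Cp^r\sum_jS_j^2x^j(j+1)^{1-r}.$$
For $r=1$, this is at most $C\Lambda^2$. For $r\ge2$, use $(j+1)^{1-r}\le C\int_0^1t^j(1-t)^{r-2}dt$ and $1-xt\ge\max(p,1-t)$. The second moment is then at most
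$$C\Lambda^2p^r\int_0^1\max(p,u)^{1-2r}u^{r-2}\,du\le C\Lambda^2 .$$
This proves (9).

*Step 3: truncation.* Choose $\Xi\asymp\log N$ with $\Lambda(\Xi)=\sqrt N$. In (7), replace $\varphi(\xi)$ by the sample mean of $Z_\xi$ for $\xi\le\Xi$, and by zero otherwise. By (8) and (9), the expected supremum of the error over all $f$ is at most
$$C\int_0^\Xi\frac{e^{-\pi\xi/6}\Lambda(\xi)}{(1+\xi)\sqrt N}\,d\xi+C\int_\Xi^\infty\frac{e^{-\pi\xi/6}}{1+\xi}\,d\xi\le C\,\Xi^{-1}e^{-\pi\Xi/6}\asymp\varepsilon_N .\qquad∎$$

**Proof of Theorem 5, lower bound.** Let $u=\log(p/x)$, and let $G\sim\mathrm{Gamma}(r,1)$ be independent of $u$. A record is a function of the coin sequence up to its $r$th head. The number of tails in that sequence has the law of $\mathrm{Poisson}(Ge^{-u})$. Given that number, their arrangement does not depend on $p$. It therefore suffices to prove the bound when $Y=u-\log G$ is observed.

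*The populations.* Choose $\xi>0$ with $|\Gamma(r+i\xi)|=N^{-1/2}$. Stirling's formula gives $\xi\sim\pi^{-1}\log N$ and $\xi^{-1}e^{-\pi\xi/3}\asymp\varepsilon_N$. Put $u_0=\log(\xi/T)$ and $u_1=-\log T$.

Under $\mathcal P_0$, let $u$ be an equal mixture of standard Cauchy laws centered at $u_0$ and $u_1$. Let $J$ be the triangular probability density on $[-\delta,\delta]$, with $\delta$ a small constant, and define
$$h(u)=\int J(\eta)e^{i(\xi+\eta)(u-u_0)}d\eta .$$
Then $\int h=0$ and $|h(u)|\le C_\delta/(1+(u-u_0)^2)$. For small $c_0$ and any phase $\psi$, adding $c_0\Re(e^{i\psi}h)$ to the density of $u$ defines a population $\mathcal P_1$.

*Indistinguishability.* The density of $Y$ changes by at most
$$\frac{c_0}{\Gamma(r)}\Big|\int J(\eta)\,\xi^{-i\eta}\,\Gamma(r+i\xi+i\eta)\,e^{i\eta(y-u_1)}d\eta\Big| .$$
In this range $\Gamma'/\Gamma=\log\xi+O(1)$. So the function $J(\eta)\xi^{-i\eta}\Gamma(r+i\xi+i\eta)$ has supremum and Lipschitz constant $O(N^{-1/2})$. The $\mathcal P_0$-density of $Y$ is at least a constant times $1/(1+(y-u_1)^2)$. Plancherel's identity, applied to that function and its derivative, gives $\chi^2\le C_\delta c_0^2/N$. This is at most $1/(4N)$ for small $c_0$.

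*Separation in one cohort.* Set $k=\lceil\xi/\sqrt3\rceil$, $d=\lceil\pi T/\xi\rceil$, $s=T-d$ and $n=2s-1$. For $l\in\{n,n+d\}$, define
$$I_l=\binom sk\int p^kx^{l-k}h(u)\,du,\qquad M_l(\zeta)=\binom sk\frac{\Gamma(k+i\zeta)\Gamma(l-k-i\zeta)}{\Gamma(l)}.$$
The beta integral gives $I_l=\int J(\eta)e^{-i(\xi+\eta)u_0}M_l(\xi+\eta)\,d\eta$. For $|\zeta-\xi|\le1$, the logarithmic derivative of $e^{-i\zeta u_0}M_l(\zeta)$ is
$$i(\log\xi-\log T-u_0)+O(1)=O(1).$$
Hence $I_l=e^{-i\xi u_0}M_l(\xi)(1+O(\delta))$.

We have $\xi^2=O(T)$, $|k+i\xi|=2k+O(1)$ and $\arg(k+i\xi)=\pi/3+O(1/\xi)$. Stirling's formula therefore gives
$$|M_n(\xi)|\asymp\frac{|\Gamma(k+i\xi)|}{2^kk!}\asymp\xi^{-1}e^{-\pi\xi/3}\asymp\varepsilon_N .$$
Moreover,
$$\frac{M_{n+d}(\xi)}{M_n(\xi)}=\prod_{j=0}^{d-1}\Big(1-\frac{k+i\xi}{n+j}\Big)\longrightarrow-i\,e^{-\pi/(2\sqrt3)} .$$
Fix $\delta$ small enough that $|\Im(I_{n+d}/I_n)|$ is bounded below. Choose $\psi$ so that $e^{i\psi}I_n$ is purely imaginary. By (1), the two populations have the same $q_k^s$, while their values of $v_k^s$ differ by at least a constant times $\varepsilon_N$.

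*Separation at a common budget.* Integrating over $p\in[k/(2s),(k+1)/(2s)]$ gives $q_k^s\gtrsim2^{-k}k^{-3/2}$. This exceeds $N^{-0.13}$ for large $N$, since $\log2/(\pi\sqrt3)<0.128$. The two values of $Q_{k+1}^s$ differ by $O(\varepsilon_N)$, by Le Cam's bound applied to the estimator constructed above.

The two intervals $[Q_{k+1}^s,Q_{k+1}^s+q_k^s]$ therefore overlap in length at least $q_k^s/2$. On the overlap, each welfare curve is linear in $\beta$ with slope $v_k^s/q_k^s$. At one endpoint of the overlap, the curves differ by at least a quarter of the difference in $v_k^s$. Le Cam's bound at that budget completes the proof. ∎
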